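# Sharp Universal Bounds for the Normal Approximation of Partial Posteriors Given a Sample Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** As its tolerance goes to zero, approximate Bayesian computation (ABC) samples from the partial posterior, the posterior given a summary statistic. We determine how accurate the normal approximation to this distribution must be when the summary is a sample mean. The data are i.i.d., the parameter is a scalar in a compact interval, the log density has two bounded derivatives, and the prior is smooth. One coordinate of the summary is bounded, and the derivative of its expectation is bounded away from zero. The other coordinates are arbitrary and may be infinite in number. Let $\Delta_n$ be the total variation distance, averaged over the prior, between the partial posterior and the normal law with the same mean and with variance the inverse Fisher information of the summary. We prove that

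$$\sum_{n\ge1}\frac{\Delta_n}{n\log(e/\Delta_n)}\le C,\qquad \sum_{n\le N}\frac{\Delta_n}{n}\le C\log\log N,$$

where $C$ depends only on the prior and on the bounds in the assumptions. Neither inequality can be improved in order, even for the mean of one bounded function. For such a mean, the distance to the nearest normal law can also tend to zero arbitrarily slowly.

## 1. Introduction

This article asks two questions about the posterior distribution given a sample mean. How close to normal must it be, when almost nothing is assumed about the function being averaged? And how far from normal can it actually be?

The questions come from ABC, which draws parameters from the prior, simulates data, and keeps the draws whose summary $S$ falls within a tolerance $\varepsilon$ of the observed one. Two approximations are involved (Fearnhead and Prangle, 2012):

$$\pi(\theta\mid X_1,\ldots,X_n)\approx\pi(\theta\mid S=S_{\rm obs})\approx\pi(\theta\mid |S-S_{\rm obs}|\le\varepsilon).$$

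The middle term, the partial posterior, is what ABC would deliver with unlimited computation.

Zhong and Ghosh (2016) studied its asymptotic normality without a local limit theorem for $S$. Their Theorems 1 and 2 condition on the event that an estimator lies in a fixed neighbourhood of the true value. Their Remark 1 observes that conditioning on its exact value requires an interchange of limits. Their Theorem 3 states a normal limit given the exact value of a statistic that behaves like a sample mean, with a proof that refers back to the neighbourhood argument. These theorems give no rate.

Other treatments control the fine structure of the law of $S$. Clarke and Ghosh (1995) and Yuan and Clarke (2004) obtained normal limits from local limit theorems. For small tolerances, Frazier, Martin, Robert and Rousseau (2018) assume local convergence to a normal density, or a discrete analogue. Li and Fearnhead (2018) assume an Edgeworth expansion, and a recent analysis of pooled neural summaries (arXiv:2612.21119) uses a saddlepoint expansion. Le Cam and Yang (1988) gave conditions under which local asymptotic normality survives a loss of information. To our knowledge, none of this work bounds the error uniformly over the law and the dimension of the summary.

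We give such a bound and show that it is optimal. The setting is a scalar model whose log density has two bounded derivatives, a smooth prior, and a summary with one bounded coordinate that identifies the parameter regularly. Errors are averaged over the prior. There is no rate in the usual sense, since the error can decay arbitrarily slowly. However, it can exceed $\epsilon$ on only $O\{\epsilon^{-1}\log(1/\epsilon)\}$ of the ranges $2^k\le n<2^{k+1}$. The mean of a single bounded function attains this count. If the variance of the approximating normal law may be chosen from the data, our upper and lower bounds differ by the logarithmic factor.

The form of the result has a classical precedent. For sums of i.i.d. variables with finite variance, the Kolmogorov distances to the nearest normal law are summable with weights $1/n$ (Friedman, Katz and Koopmans, 1966; Egorov, 1973; Heyde, 1973). Our summary need not satisfy a central limit theorem, so we work with its Fisher information instead. Telescoping Fisher information along doubling sample sizes goes back to Brown (1982) and Barron (1986). The monotonicity that we need is obtained by the argument of Dembo, Kagan and Shepp (2001), as refined by Johnson (2020); see also Artstein, Ball, Barthe and Naor (2004). The main new step bounds the posterior error by an almost linear function of the information lost at neighbouring sample sizes.

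Section 2 states the upper bounds. Section 3 constructs the summaries that attain them. Section 4 discusses limitations, and the appendices contain the proofs.

## 2. Universal Bounds for the Partial Posterior

Let $X_1,X_2,\ldots$ be i.i.d. on a standard Borel space, with law $P_\theta$ and density $f(x\mid\theta)$, where $\theta\in[0,1]$. Let $g=(g_1,g_2,\ldots)$ be a finite or infinite sequence of real measurable functions, and put

$$S_n=\sum_{i=1}^n g(X_i).$$

We write $\pi(\cdot\mid S_n)$ for the partial posterior and $\hat\theta_n$ for its mean. Fix a constant $B\ge1$.

**Assumption 1.** For every $x$, the density $f(x\mid\theta)$ is positive and twice continuously differentiable in $\theta$. The first two derivatives of $\log f(x\mid\theta)$ in $\theta$ are at most $B$ in absolute value.

**Assumption 2.** We have $|g_1|\le B$, and $h(\theta)=E_\theta g_1(X_1)$ satisfies $h'\ge1/B$.

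**Assumption 3.** The prior density $\pi$ is twice continuously differentiable on $\mathbb R$, positive on $(0,1)$, and zero elsewhere.

Throughout, $C$ denotes a constant that depends only on $B$ and $\pi$ and may change from line to line.

**Example 1.** The Cauchy location model with $g_1(x)=1\{x>0\}$ satisfies Assumptions 1 and 2 with $B=7$. The remaining coordinates may be powers of $x$, which have no expectation, or the outputs of a neural network of any width. Their joint law may be discrete or singular.

Let $nJ_n(\theta)$ be the Fisher information in $S_n$, and let $d_{\rm TV}$ denote total variation distance.

**Definition 1 (Approximation Error).** The error of the normal approximation is

$$\Delta_n=\int_0^1E_{\theta_0}\,d_{\rm TV}\Big[\pi(\cdot\mid S_n),\,N\Big(\hat\theta_n,\frac1{nJ_n(\theta_0)}\Big)\Big]\pi(\theta_0)\,d\theta_0 .$$

The next example explains why we use $J_n$ in place of the Godambe information.

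**Example 2.** Let $X_1$ be binomial with two trials and success probability $(1+\theta)/3$. Let $g$ take the values $0,1,\sqrt2$ at $0,1,2$. Then $S_n$ determines all three cell counts, so $J_n$ is the full Fisher information. The Godambe information $h'^2/\operatorname{var}_\theta g$ is strictly smaller, because $g$ is not an affine function of the score.

We call $\mathcal B_k=\{n:2^k\le n<2^{k+1}\}$ the $k$th block of sample sizes. By Lemma 3 in Appendix A, $J_n(\theta)$ is nonincreasing in $n$ and at most $B^2$.

**Definition 2 (Information Loss).** For $j\ge1$, put

$$D_j(\theta)=J_{2^{j-1}}(\theta)-J_{2^{j+1}}(\theta),\qquad d_j=\int_0^1D_j(\theta)\,d\theta .$$

By convention, $D_0=d_0=1$.

The losses are nonnegative and telescope, so that

$$\sum_{j\ge0}d_j\le1+2B^2.\tag{2.1}$$

We use the following functions, each equal to zero at $x=0$:

$$\varphi(x)=\frac{x}{\log(e/x)},\qquad \psi(x)=x\log(e+1/x),\qquad \kappa_i(x)=\min(x,2^{-i/2})+2^{-i/4}\psi(x).$$

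The function $\varphi$ is increasing and convex on $[0,1]$. The functions $\psi$ and $\kappa_i$ are increasing and concave on $[0,\infty)$.

Our first theorem says that the partial posterior can be far from normal only near sample sizes at which the summary is losing information.

**Theorem 1.** *Under Assumptions 1–3, for every $k\ge0$ and $n\in\mathcal B_k$,*

$$\Delta_n\le C\sum_{j\ge0}\kappa_{|k-j|}(d_j).$$

The proof is in Appendix A. Since the total loss is bounded by (2.1), we obtain bounds that do not involve the summary at all.

**Theorem 2.** *Under Assumptions 1–3, the following hold.*

*(a) $\displaystyle\sum_{k\ge0}\varphi\Big(\max_{n\in\mathcal B_k}\Delta_n\Big)\le C$. In particular, $\sum_n\varphi(\Delta_n)/n\le C$.*

*(b) For $0<\epsilon<1$, at most $C\epsilon^{-1}\log(e/\epsilon)$ blocks contain an $n$ with $\Delta_n>\epsilon$.*

*(c) For $N\ge3$, $\displaystyle\sum_{n\le N}\Delta_n/n\le C\log\log N$.*

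The proof is in Appendix B.

**Remark 1.** The constant does not depend on the number of coordinates of $g$, or on their moments or smoothness. The location of the exceptional blocks in (b) does depend on $g$.

## 3. Lower Bounds via Rare Perturbations

A lower bound should not rest on our particular choice of centre and variance. We therefore consider two smaller errors:

$$\Delta_n'=\inf_{\sigma(\cdot)}\int_0^1E_{\theta_0}\inf_{\mu}d_{\rm TV}\big[\pi(\cdot\mid S_n),N\{\mu,\sigma^2(\theta_0)\}\big]\,\pi(\theta_0)\,d\theta_0,$$

$$\Delta_n''=\int_0^1E_{\theta_0}\inf_{\mu,\sigma}d_{\rm TV}\big[\pi(\cdot\mid S_n),N(\mu,\sigma^2)\big]\,\pi(\theta_0)\,d\theta_0 .$$

In $\Delta_n'$ the centre is arbitrary, and the variance is any measurable function of $n$ and the true parameter. In $\Delta_n''$ both may depend on the data. Thus $\Delta_n''\le\Delta_n'\le\Delta_n$.

### 3.1. Construction of the Summary

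For $|\mu|\le1$, let $\nu_\mu$ be the law on $\{-2,0,2\}$ given by

$$\nu_\mu(\pm2)=\frac{2\pm2\mu+\mu^2}{8},\qquad\nu_\mu(0)=\frac{2-\mu^2}{4}.$$

It has mean $\mu$ and variance $2$, and each of its three probabilities is at least $1/8$. All our lower bounds use the model

$$X=(Z,Y_0,Y_1,\ldots),\qquad Z\sim{\rm Uniform}(0,1),\qquad Y_s\sim\nu_{2^{-s}\theta},\tag{3.1}$$

with independent components. The first two derivatives of $\log\nu_\mu$ in $\mu$ are bounded by $2$ and $6$. Hence the density of $P_\theta$ with respect to $P_0$ satisfies Assumption 1 with $B=8$.

The summary is specified by numbers $p_s\in[0,1/16]$ and integers $k_s\ge s$, for $s\ge1$. The auxiliary variables below are mutually independent and are generated from $Z$.

1. If $p_s>0$, put $L_s=\lfloor1/p_s\rfloor$ and
$$V_s=\sum_{j=k_s+1}^{k_s+L_s}2^j\zeta_{sj},\qquad\zeta_{sj}\sim{\rm Bernoulli}(p_s2^{-j}).$$
If $p_s=0$ or $s=0$, put $V_s=0$. In every case $EV_s\le1$.
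2. Let $G_s$ be $Y_s$ plus the sum of $V_s$ independent variables with law $\nu_0$.
3. Let $H_0,H_1,\ldots$ be either the list $G_0,G_1,V_1,G_2,V_2,\ldots$ or the list $G_0,G_1,G_2,\ldots$. We call the resulting summary *marked* in the first case and *unmarked* in the second.
4. Put $g=\sum_{l\ge0}\lambda_lH_l$, with the weights of the next lemma.

**Lemma 1.** *Let $H_0,H_1,\ldots$ be integer-valued functions with $|H_l|\le K_l$, where $1\le K_l<\infty$. There are positive weights with $\lambda_0=1$ and $\sum_{l\ge1}\lambda_lK_l\le1$ such that, for every $n$, the total $\sum_{i\le n}g(X_i)$ determines all the totals $\sum_{i\le n}H_l(X_i)$.*

The function $g$ is real valued and satisfies $|g|\le3$. Its expectation is affine in $\theta$ with slope at least $1$, and its variance is at least $2$. Let $\mathcal G$ be the class of functions with these properties in the model (3.1). Every $g\in\mathcal G$ satisfies Assumption 2 with $B=8$.

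The logarithm arises as follows. At sample size $n\ge2^j$, one occurrence of $\zeta_{sj}=1$ changes the posterior variance by a relative amount of order $2^j/n$. The expected number of occurrences is $np_s2^{-j}$. While this number is small, level $j$ therefore contributes a fluctuation of order $p_s$ on average. About $\log(1/p_s)$ levels are in this state at once.

**Lemma 2.** *Consider the model (3.1) under Assumption 3. Fix $s\ge1$ with $p_s>0$, and put*

$$\eta_s=2^{-k_s/4}+2^{-k_s/2}\sum_{r<s}\operatorname{sd}(V_r)+2^{k_s+L_s}\sum_{r>s}\operatorname{pr}(V_r\ne0).$$

*Let $k_s+L_s/2<k\le k_s+L_s$ and $n\in\mathcal B_k$. For an absolute constant $c_0>0$,*

$$\Delta_n'\ge c_04^{-s}p_s\log(1/p_s)-C\eta_s\quad\text{for the marked summary},\tag{3.2}$$

$$\Delta_n''\ge c_032^{-s}p_s-C\eta_s\quad\text{for the unmarked summary}.\tag{3.3}$$

Both lemmas are proved in Appendix C.

### 3.2. Sharpness of the Universal Bounds

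Each part of Theorem 2 is optimal.

**Theorem 3.** *Consider the model (3.1) under Assumption 3. There is a constant $c>0$ for which the following hold.*

*(a) Let $F\ge0$ be nondecreasing with $\limsup_{x\downarrow0}F(x)/\varphi(x)=\infty$. Then some $g\in\mathcal G$ satisfies*

$$\sum_{k\ge0}F\Big(\min_{n\in\mathcal B_k}\Delta_n'\Big)=\infty,\qquad\text{and hence}\qquad\sum_n\frac{F(\Delta_n')}{n}=\infty .$$

*(b) For every sufficiently small $\epsilon$, some $g\in\mathcal G$ has $\Delta_n'>\epsilon$ throughout at least $c\,\epsilon^{-1}\log(1/\epsilon)$ blocks.*

*(c) For every sufficiently large $N$, some $g\in\mathcal G$ satisfies $\sum_{n\le N}\Delta_n'/n\ge c\log\log N$.*

### 3.3. Distance to the Nearest Normal Law

Choosing the variance from the data can save at most the logarithm, and it does not restore a rate.

**Theorem 4.** *Consider the model (3.1) under Assumption 3.*

*(a) Let $F\ge0$ be nondecreasing with $\limsup_{x\downarrow0}F(x)/x=\infty$. Then some $g\in\mathcal G$ satisfies $\sum_nF(\Delta_n'')/n=\infty$.*

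*(b) For every positive sequence $\epsilon_n\to0$, some $g\in\mathcal G$ satisfies $\limsup_n\Delta_n''/\epsilon_n=\infty$.*

*(c) We have $\liminf_n\sup_{g\in\mathcal G}\Delta_n''>0$.*

Theorems 3 and 4 are proved in Appendix D.

**Remark 2.** For $g\in\mathcal G$, an affine function of $S_n/n$ is an unbiased $M$-estimator of $\theta$. By the Berry–Esseen theorem, its standardized distribution function is within $O(n^{-1/2})$ of the normal one, uniformly in $\theta$ and $g$. The mean $S_n/n$ also satisfies Assumptions 5 and 6 of Zhong and Ghosh (2016), their conditions on the summary. Theorem 4 shows that such conditions on the summary imply no rate for the partial posterior.

## 4. Discussion

Under Assumptions 1–3, the loss of Fisher information limits how often the posterior given a sample mean can be far from normal. Theorems 2 and 3 identify this limit up to constants. The worst case is already attained by one bounded function, so adding coordinates cannot make its order worse.

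Several questions remain open. For the nearest normal law, we have not decided whether $\sum_n\Delta_n''/n$ is always finite. Our bounds average over the prior, and we do not prove them at each fixed $\theta_0$. We have not treated vector parameters or unbounded scores. Finally, the examples store information in the fine digits of $S_n$. They concern the zero-tolerance target of ABC, and we make no claim about them at the tolerances used in practice.

## Appendix A: Proof of Theorem 1

### A.1. The score of the summary

Let $\ell_n(\theta,s)$ be the logarithm of

$$E_0\Big\{\prod_{i\le n}\frac{f(X_i\mid\theta)}{f(X_i\mid0)}\,\Big|\,S_n=s\Big\},$$

computed from a regular conditional distribution. This is the log likelihood of $S_n$. For fixed $n$ it has two bounded continuous derivatives in $\theta$, which justifies the differentiations under integrals below.

Put $\rho=\partial_\theta\log f$, $U_n=\partial_\theta\ell_n$ and $O_n=-\partial_\theta^2\ell_n$. In Sections A.1 and A.2, expectations and norms refer to $P_\theta$. We have

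$$U_n=E\Big\{\sum_{i\le n}\rho(X_i)\,\Big|\,S_n\Big\},\qquad EU_n^2=EO_n=nJ_n .$$

For $I\subset\{1,\ldots,n\}$, define $S_I,U_I,O_I$ in the same way from the observations in $I$. The total $S_n$ is a function of $S_I$ and the observations outside $I$. Hence, for an integrable function $F$ of the observations in $I$,

$$E\{E(F\mid S_I)\mid S_n\}=E(F\mid S_n).\tag{A.1}$$

The linear part of the score and its remainder are defined by

$$a_{n,\theta}(x)=E_\theta(U_n\mid X_1=x),\qquad R_n=U_n-\sum_{i\le n}a_{n,\theta}(X_i).$$

The following lemma is an operator form of the argument in Johnson (2020, Section 5).

**Lemma 3.** *We have $\langle a_n,\rho\rangle=J_n$, $\|a_n\|\le B$ and $B^{-4}\le J_n\le B^2$. Moreover, for $m\le n$,*

$$\|a_m-a_n\|^2\le J_m-J_n,\qquad ER_n^2\le2n(J_n-J_{2n}).$$

*Proof.* On the centred functions in $L^2(P_\theta)$, the map $\mathcal T_nb=n^{-1/2}\sum_{i\le n}b(X_i)$ is an isometry. Put $A_n=\mathcal T_n^*E(\cdot\mid S_n)\mathcal T_n$. Then $0\preceq A_n\preceq1$, $a_n=A_n\rho$ and $J_n=\langle\rho,A_n\rho\rangle$. This gives the first assertions, except for $J_n\ge B^{-4}$. That is the Cramér–Rao inequality for the sample mean of $g_1$.

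Let $G=E(\mathcal T_mb\mid S_m)$, and let $G^{(1)},\ldots,G^{(m)}$ be its orthogonal components in the decomposition of Hoeffding (1948). Then $G^{(1)}=\mathcal T_mA_mb$, and so

$$\sum_{r\ge2}\|G^{(r)}\|^2=\langle b,(A_m-A_m^2)b\rangle .$$

Let $\bar G$ be the average of $G$ over all subsets of $m$ of the $n$ observations. By (A.1), $E(\mathcal T_nb\mid S_n)=(n/m)^{1/2}E(\bar G\mid S_n)$. The variance formula for $U$-statistics now gives

$$\langle b,A_nb\rangle\le\frac nm\sum_{r=1}^m\frac{\binom mr}{\binom nr}\|G^{(r)}\|^2\le\langle b,A_m^2b\rangle+\frac mn\langle b,(A_m-A_m^2)b\rangle .\tag{A.2}$$

Thus $0\preceq A_m-A_n\preceq1$, and $\|(A_m-A_n)\rho\|^2\le\langle\rho,(A_m-A_n)\rho\rangle=J_m-J_n$.

Finally, $ER_n^2=n\langle\rho,(A_n-A_n^2)\rho\rangle$. Inequality (A.2) for the pair $(n,2n)$ therefore reads $J_{2n}\le J_n-ER_n^2/(2n)$. ∎

### A.2. Fluctuations of the observed information

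Define

$$\alpha_k(\theta)=\sum_{j=0}^k\min\{D_j(\theta),2^{(j-k)/2}\},\qquad\beta_k(\theta)=\sum_{j\ge0}2^{-|k-j|/4}\psi\{D_j(\theta)\}.$$

We shall use the elementary bounds

$$2^{-k/4}\le\beta_k\le C,\qquad D_j\le\psi(D_j)\le\beta_j\le2^{|k-j|/4}\beta_k .\tag{A.3}$$

For $n\in\mathcal B_k$, Lemma 3 gives

$$ER_n^2\le2nD_{k+1}\le Cn\beta_k.\tag{A.4}$$

**Lemma 4.** *For $n\in\mathcal B_k$ and every $\theta$,*

*(i) $E|O_n/n-J_n|\le C\alpha_k$;*

*(ii) $\operatorname{var}(O_n/n)\le C\beta_k$;*

*(iii) $|\partial_\theta J_n|\le Cn^{1/2}\beta_k$;*

*(iv) $\operatorname{var}\{\partial_\theta a_{n,\theta}(X_1)\}\le Cn\beta_k$.*

*Proof.* Split $\{1,\ldots,n\}$ into two sets whose sizes differ by at most one, and repeat until $k$ rounds of splitting have been made. At level $j=k,k-1,\ldots,0$ there are $2^{k-j}$ disjoint sets, each of size between $2^j$ and $2^{j+1}$. For a set $I$ at level $j\ge1$ with halves $I'$ and $I''$, put

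$$W_I=U_{I'}+U_{I''},\qquad\xi_I=W_I-U_I .$$

Regard $S_I$ as an incomplete observation of the pair $(S_{I'},S_{I''})$, whose score is $W_I$. Differentiating the likelihood twice gives the missing information identities (Louis, 1982):

$$U_I=E(W_I\mid S_I),\qquad O_I=E(O_{I'}+O_{I''}-\xi_I^2\mid S_I).\tag{A.5}$$

By the monotonicity of $J_n$,

$$E\xi_I^2=|I'|J_{|I'|}+|I''|J_{|I''|}-|I|J_{|I|}\le|I|D_j .$$

Hoeffding's and Jensen's inequalities show that $\xi_I/|I|^{1/2}$ and $W_I/|I|^{1/2}$ are sub-Gaussian, with constants depending only on $B$. Let $Y=\xi_I^2/|I|$, and let $T$ be either $Y$ or $|W_I|/|I|^{1/2}$. For $x>0$, the Cauchy–Schwarz inequality gives

$$E(YT)\le xEY+E(YT;\,T>x)\le xD_j+Ce^{-x/C}.$$

Take $x=C\log(e+1/D_j)$; if $D_j=0$, then $Y=0$ and nothing is needed. We obtain

$$E\xi_I^4\le C|I|^2\psi(D_j),\qquad E(\xi_I^2|W_I|)\le C|I|^{3/2}\psi(D_j).\tag{A.6}$$

*Parts (i) and (ii).* Let $Z_0=n^{-1}\sum O_I$, summed over level $0$. For $j\ge1$ let $Z_j=n^{-1}\sum\xi_I^2$, summed over level $j$. Iterating (A.5) with the help of (A.1) gives

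$$O_n/n=E(Z_0-Z_1-\cdots-Z_k\mid S_n).\tag{A.7}$$

The summands of each $Z_j$ are independent, and those of $Z_0$ are bounded by $C/n$. By (A.6),

$$\operatorname{var}Z_j\le C2^{j-k}\psi(D_j)\qquad(0\le j\le k).$$

For $j\ge1$ we also have $Z_j\ge0$ and $EZ_j\le D_j$. Consequently $E|Z_j-EZ_j|\le C\min(D_j,2^{(j-k)/2})$ for all $j$, which proves (i). By the Minkowski and Cauchy–Schwarz inequalities,

$$\operatorname{var}(O_n/n)\le C\Big\{\sum_{j\le k}2^{(j-k)/2}\psi(D_j)^{1/2}\Big\}^2\le C\sum_{j\le k}2^{(j-k)/2}\psi(D_j)\le C\beta_k,$$

which proves (ii).

*Part (iii).* We have $\partial_\theta\xi_I=O_I-O_{I'}-O_{I''}$ and $E(\xi_I\mid S_I)=0$. Therefore

$$\partial_\theta E\xi_I^2=E(\xi_I^2W_I)-2\operatorname{cov}(\xi_I,O_{I'}+O_{I''}).$$

Apply (ii) to $I'$ and $I''$, and use (A.3) and (A.6). For $I$ at level $j$ this gives

$$|\partial_\theta E\xi_I^2|\le C2^{3j/2}\{\psi(D_j)+(D_j\beta_j)^{1/2}\}\le C2^{3j/2}\beta_j .$$

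At level $0$, the derivative of $EO_I=EU_I^2$ is $E(U_I^3-2U_IO_I)$, which is bounded by $C$. Taking expectations in (A.7) and differentiating, we find

$$|\partial_\theta J_n|\le C\sum_{j=0}^k2^{j/2}\beta_j\le C\beta_k\sum_{j=0}^k2^{j/2}2^{(k-j)/4}\le Cn^{1/2}\beta_k .$$

*Part (iv).* The case $n=1$ is immediate. For $n\ge2$,

$$\partial_\theta a_{n,\theta}(x)=-E(O_n\mid X_1=x)+(n-1)E\{U_n\rho(X_2)\mid X_1=x\}.$$

By symmetry and the Hoeffding decomposition, the first term has variance at most $\operatorname{var}(O_n)/n\le Cn\beta_k$.

Let $b_2=E(R_n\mid X_1,X_2)$, the second-order Hoeffding kernel of $U_n$. Up to an additive constant, the second term equals $(n-1)E\{b_2\rho(X_2)\mid X_1=x\}$. Since $\binom n2Eb_2^2\le ER_n^2$, its variance is at most $2B^2ER_n^2$. Now use (A.4). ∎

### A.3. Two inequalities

**Lemma 5.** *Let $p$ be a twice continuously differentiable density on $\mathbb R$ that is positive exactly on a bounded open interval. Let $\theta\sim p$ have mean $\mu$. For every $\tau>0$,*

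$$d_{\rm TV}\{p,N(\mu,1/\tau)\}\le\tau^{-1}E|\tau+(\log p)''(\theta)|+\tau^{-1}\operatorname{var}\{(\log p)'(\theta)+\tau\theta\}.$$

*Proof.* By an affine change of variable, assume that $\mu=0$ and $\tau=1$. Let $\gamma$ be the standard normal law and $r$ the density of $\theta$ with respect to $\gamma$. Then $\int r\,d\gamma=1$ and $\int r'\,d\gamma=\int xr(x)\,d\gamma(x)=0$.

The Gaussian $L^1$ Poincaré inequality (Pisier, 1986) states that $\int|u-\int u\,d\gamma|\,d\gamma\le c_*\int|u'|\,d\gamma$, with a constant $c_*<\sqrt2$. Applying it to $r$ and then to $r'$ gives

$$\tfrac12\int|r-1|\,d\gamma\le\int|r''|\,d\gamma=E\big|1+(\log p)''(\theta)+\{(\log p)'(\theta)+\theta\}^2\big| .$$

The result follows because $(\log p)'(\theta)+\theta$ has mean zero. ∎

The next inequality allows a change of measure without loss in the exponent of integrability. Its proof uses tensorization, as in the usual proofs of hypercontractivity.

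**Lemma 6.** *Let $P$ and $Q$ be probability measures with $|dQ/dP-1|\le\delta$, and let $K\ge2(1+\delta)$ be an integer. Let $F\in L^2(P^{Kn})$ be symmetric, and put $F^*=E_P(F\mid X_1,\ldots,X_n)$. Then*

$$\int(F^*)^2\,dQ^n\le\exp(2n\delta^2/K)\int F^2\,dP^{Kn}.$$

*Proof.* Define $\mathcal M:L^2(P^K)\to L^2(Q)$ by $\mathcal MG(x)=K^{-1}\sum_{j\le K}E_P(G\mid X_j=x)$. Write $\mathcal MG=m+b$, where $m=E_PG$. The first-order Hoeffding components of $G$ are orthogonal, so $K\|b\|_P^2\le\operatorname{var}_PG$. Since $E_Pb=0$,

$$\begin{aligned}\|\mathcal MG\|_Q^2&\le m^2+2\delta|m|\,\|b\|_P+(1+\delta)\|b\|_P^2\\&\le(1+2\delta^2/K)m^2+K\|b\|_P^2\le(1+2\delta^2/K)\|G\|_P^2 .\end{aligned}$$

Divide the $Kn$ observations into $n$ groups of size $K$. By symmetry, $F^*=\mathcal M^{\otimes n}F$. The norm of a tensor product of Hilbert space operators is the product of their norms, and the claim follows. ∎

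### A.4. Completion of the proof

Fix $n\in\mathcal B_k$ and put $b_k=\int_0^1\beta_k(\theta)\,d\theta$.

*Step 1: a preliminary estimator.* As in Le Cam's one-step construction, we begin with a rough estimate. Let $\bar g_1$ be the sample mean of $g_1$, and let $\tilde\theta\in[0,1]$ minimize $|h(\tilde\theta)-\bar g_1|$. Given the data, draw $t$ uniformly from $[0,1]\cap[\tilde\theta-n^{-1/2},\tilde\theta+n^{-1/2}]$. Its conditional density is at most $n^{1/2}$.

From now on, $E$ without a subscript refers to the joint law of $\theta\sim\pi$, the data and $t$. The law of $\theta$ given $(S_n,t)$ is the partial posterior.

For fixed $\theta$ and $t$, put $M=n^{1/2}|\theta-t|$. If $M<2$, let $Q=P_\theta$. Otherwise let

$$dQ\propto\exp\{(t-\theta)g_1/(2B^3)\}\,dP_\theta .$$

In both cases there is a constant $C_1$, depending only on $B$, such that

$$|dQ/dP_\theta-1|\le C_1|\theta-t|,\qquad|dQ/dP_t-1|\le C_1|\theta-t|.\tag{A.8}$$

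Suppose that $M\ge2$ and $|t-\tilde\theta|\le n^{-1/2}$. Then $\tilde\theta$ lies on the same side of $\theta$ as $t$, at distance at least $|t-\theta|/2$ from $\theta$. Assumption 2 gives $(t-\theta)\{\bar g_1-h(\theta)\}\ge(t-\theta)^2/(2B)$. Bounding the normalizing constant of $Q$ by Hoeffding's lemma, we get

$$\frac{dQ^n}{dP_\theta^n}\ge\exp\Big(\frac{M^2}{4B^4}-\frac{M^2}{8B^4}\Big)=e^{c_1M^2},\qquad c_1=\frac1{8B^4}.$$

Hence, for every nonnegative function $F$ of $\theta$, $t$ and the data,

$$EF\le C\int_0^1\!\!\int_0^1n^{1/2}e^{-c_1M^2}E_{Q^n}F\,d\theta\,dt.\tag{A.9}$$

Put $\bar\beta(\theta,t)=\beta_k(t)+\int_0^1\beta_k\{t+v(\theta-t)\}\,dv$. For each $v$, the change of variables from $(\theta,t)$ to $(\theta-t,\,t+v(\theta-t))$ has unit Jacobian. Therefore

$$\int_0^1\!\!\int_0^1n^{1/2}(1+M^4)e^{-c_1M^2/2}\bar\beta(\theta,t)\,d\theta\,dt\le Cb_k.\tag{A.10}$$

Lemma 4(iii) gives $|J_n(\theta)-J_n(t)|\le CM\bar\beta$. By (A.9) and (A.10),

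$$E|J_n(\theta)-J_n(t)|\le Cb_k.\tag{A.11}$$

*Step 2: the score is almost affine in $\theta$.* Fix a power of two $K$, depending only on $B$, with $K\ge2(1+C_1)$ and $2C_1^2/K\le c_1/2$. Put $N=Kn$. By monotonicity and (A.3),

$$0\le J_n(t)-J_{2N}(t)\le C\beta_k(t).\tag{A.12}$$

Define

$$\Psi_t=E_t\{U_N(t)\mid X_1,\ldots,X_n\},\qquad\Xi=U_n(\theta)+nJ_n(t)(\theta-t)-\Psi_t .$$

Thus $\Psi_t$ averages the score at $t$ over $N-n$ additional observations drawn from $P_t$. It is a function of $(S_n,t)$ alone. We claim that

$$E\,\Xi^2\le Cnb_k.\tag{A.13}$$

Put $b=a_{n,\theta}-a_{N,t}$ and $R^*=E_t\{R_N(t)\mid X_1,\ldots,X_n\}$. Then

$$\Xi=R_n(\theta)-R^*+\Gamma,\qquad\Gamma=\sum_{i\le n}b(X_i)+nJ_n(t)(\theta-t).$$

For the first term, (A.4) gives $ER_n(\theta)^2\le Cnb_k$.

For the second term, apply Lemma 6 with $P=P_t$ and $\delta=C_1|\theta-t|$. Together with Lemma 3 and (A.12), it gives

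$$E_{Q^n}(R^*)^2\le Cne^{c_1M^2/2}\beta_k(t).\tag{A.14}$$

For the third term, note that $Q$ and the laws $P_s$, $s\in[0,1]$, have densities at most $C$ with respect to one another. Standard deviations under these laws therefore agree up to a factor $C$. Write

$$b=(a_{n,t}-a_{N,t})+\int_t^\theta\partial_sa_{n,s}\,ds .$$

Lemma 3, (A.12), Lemma 4(iv) and Minkowski's inequality give

$$\operatorname{var}_Qb\le C(1+M^2)\bar\beta .$$

Next, $dP_\theta/dP_t=1+(\theta-t)\rho_t+O\{(\theta-t)^2\}$ uniformly in $x$. Since $E_\theta a_{n,\theta}=E_ta_{N,t}=0$, Lemma 3 yields

$$E_\theta b=-(\theta-t)J_N(t)+O\{(\theta-t)^2\}.$$

By (A.8) we also have $|E_Qb-E_\theta b|\le C|\theta-t|(\operatorname{var}_Qb)^{1/2}$. It follows that

$$\begin{aligned}n^{-1}E_{Q^n}\Gamma^2&=\operatorname{var}_Qb+n\{E_Qb+J_n(t)(\theta-t)\}^2\\&\le C(1+M^2)\operatorname{var}_Qb+CM^2\{J_n(t)-J_N(t)\}^2+CM^4/n\\&\le C(1+M^4)\bar\beta .\end{aligned}\tag{A.15}$$

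The last line uses (A.12) and $1/n\le\beta_k\le C$. Substituting (A.14) and (A.15) into (A.9), and applying (A.10), proves (A.13).

*Step 3: the normal approximation.* Conditionally on $(S_n,t)$, apply Lemma 5 to the partial posterior density $p$, with $\tau=nJ_n(t)\ge nB^{-4}$. Here

$$(\log p)'=U_n+\pi'/\pi,\qquad(\log p)''=-O_n+(\log\pi)''.$$

The variable $(\log p)'(\theta)+\tau\theta$ differs from $\Xi+\pi'(\theta)/\pi(\theta)$ by a function of $(S_n,t)$. Its conditional variance is therefore at most the conditional second moment of the latter variable.

Since $\pi\ge0$ on $\mathbb R$, Taylor's formula gives $\pi'^2\le2\pi\sup|\pi''|$. Hence $E(\pi'/\pi)^2+E|(\log\pi)''|\le C$. Taking expectations,

$$E\,d_{\rm TV}\Big[p,N\Big(\hat\theta_n,\frac1{nJ_n(t)}\Big)\Big]\le C\Big\{E\Big|\frac{O_n(\theta)}n-J_n(\theta)\Big|+E|J_n(\theta)-J_n(t)|+\frac{1+E\,\Xi^2}n\Big\}.$$

Replacing $J_n(t)$ by $J_n(\theta)$ in the normal law costs at most $C|J_n(\theta)-J_n(t)|$. Lemma 4(i), (A.11) and (A.13) now give

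$$\Delta_n\le C\int_0^1\{\alpha_k(\theta)+\beta_k(\theta)\}\,d\theta .$$

Jensen's inequality, applied to each concave term of $\alpha_k$ and $\beta_k$, completes the proof. ∎

## Appendix B: Proof of Theorem 2

Splitting the sum at the first $i$ with $2^{-i/2}<x$ shows that

$$\sum_{i\ge0}\kappa_i(x)\le C\psi(x)\qquad(x>0).\tag{B.1}$$

Put $x_k=\max_{n\in\mathcal B_k}\Delta_n\le1$, and consider a $k$ with $x_k>0$. Let $0<\delta<1$. In the bound of Theorem 1, the terms with $d_j\le\delta x_k^2$ contribute at most

$$C\sum_{i\ge0}\kappa_i(\delta x_k^2)\le C\psi(\delta x_k^2)\le C\delta^{1/2}x_k .$$

Fix $\delta$, depending only on $B$ and $\pi$, so that this is at most $x_k/2$. Every remaining term satisfies $\log(e+1/d_j)\le C\log(e/x_k)$. Hence

$$\varphi(x_k)\le C\sum_{j:\,d_j>0}\frac{\kappa_{|k-j|}(d_j)}{\log(e+1/d_j)} .$$

Summing over $k$ and using (B.1) and (2.1), we get $\sum_k\varphi(x_k)\le C\sum_jd_j\le C$. Since $1/2\le\sum_{n\in\mathcal B_k}1/n\le1$, part (a) follows.

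Each block counted in (b) contributes at least $\varphi(\epsilon)$ to this sum, which proves (b).

For (c), let $m=\lfloor\log_2N\rfloor+1$ and let $\bar x$ be the average of $x_0,\ldots,x_{m-1}$. Convexity gives $\varphi(\bar x)\le C/m$. So either $\bar x\le1/m$ or $\bar x\le Cm^{-1}\log(em)$. In both cases $\sum_{n\le N}\Delta_n/n\le m\bar x\le C\log(em)$. ∎

## Appendix C: Proofs of Lemmas 1 and 2

### C.1. Proof of Lemma 1

Choose the weights successively, keeping them linearly independent over the rationals. Once $\lambda_0,\ldots,\lambda_l$ are chosen, with $l\ge1$, let $m_l>0$ be the minimum of $|\sum_{i\le l}\lambda_iz_i|$ over nonzero integer vectors with $|z_i|\le2lK_i$. Take each $\lambda_i$, $i\ge1$, so small that

$$\lambda_iK_i\le2^{-i}\qquad\text{and}\qquad\lambda_iK_i\le2^{-i}m_l/(2l)\quad(1\le l<i).$$

Let $z\ne0$ be the difference of two possible sequences of totals at sample size $n$. Then $|z_i|\le2nK_i$. Take $l\ge n$ with $(z_0,\ldots,z_l)\ne0$. We have

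$$\Big|\sum_i\lambda_iz_i\Big|\ge m_l-2l\sum_{i>l}\lambda_iK_i\ge m_l(1-2^{-l})>0 .$$

So the map from the sequence of totals to $S_n$ is injective. It is continuous on a compact product space, and its inverse is therefore measurable. ∎

### C.2. Proof of Lemma 2

In this proof, $c$ denotes positive absolute constants. Write $p=p_s$ and $u=n^{1/2}\theta$. Let $\bar V_r$ be the sample mean of $V_r$, and put $w=1/(1+\bar V_s)$.

*Step 1: reduction to a normal experiment.* We need a uniform version of the lattice local limit theorem. Take a sum of $m$ independent variables with laws among the $\nu_\mu$, and add an independent uniform variable on $[-1,1]$. The result is within $Cm^{-1/3}$, in total variation, of the normal law with the same mean and with variance $2m$.

To see this, note that the summands are bounded and that their characteristic functions have modulus at most $e^{-cy^2}$ on a period centred at zero. Fourier inversion then shows that the two densities differ by at most $C/m$ everywhere, as in Petrov (1975, Chapter VII). Integrate this bound within distance $m^{2/3}$ of the mean, and use Hoeffding's inequality outside.

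Let $T_r$ be $n^{-1/2}$ times the sum of $\sum_{i\le n}G_r(X_i)$ and an independent uniform variable on $[-1,1]$. The totals are even integers, so they can be recovered from the $T_r$. By Lemma 1, the partial posterior is the posterior given all the $T_r$ in the unmarked case, and given all the $(T_r,\bar V_r)$ in the marked case.

Put $r_n=\lceil2\log_2n\rceil$, so that $r_n\ge s$. We modify the joint law of $\theta$, $(\bar V_r)$ and $(T_r)$ in four stages, recording the cost of each in total variation.

1. For $r>r_n$, replace $\theta$ by $0$ in the law of $T_r$. This costs at most $Cn2^{-r_n}\le C/n$.
2. For $r\le r_n$, replace the conditional law of $T_r$ by $N(2^{-r}u,\,2+2\bar V_r)$. Given $\bar V_r$, the total of $G_r$ is a sum of $n(1+\bar V_r)$ variables of the kind above. The cost is at most $C(r_n+1)n^{-1/3}\le Cn^{-1/4}$.
3. In these variances, replace $\bar V_r$ by $EV_r$ for $r<s$, and by $0$ for $r>s$. This costs at most $Cn^{-1/2}\sum_{r<s}\operatorname{sd}(V_r)+n\sum_{r>s}\operatorname{pr}(V_r\ne0)$.
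4. Let $\theta$ range over $\mathbb R$, and replace the factor $\pi(\theta)$ in the joint density by $\pi(n^{-1/2}T_0)$. The result is again a probability law. The cost is at most $Cn^{-1/2}\int|\pi'|$.

The total cost is at most $C\eta_s$. If two joint laws are within $\eta$ in total variation, their conditional laws are within $2\eta$ on average. It therefore suffices to prove (3.2) and (3.3) for the modified law, without the term $C\eta_s$. We extend the function $\sigma(\cdot)$ arbitrarily outside $[0,1]$.

Under the modified law, $\theta$ and $w$ are independent, and the posterior density of $u$ is proportional to the likelihood. The coordinates $r\ne s$ contribute a factor $\exp\{-\tau_0(u-T)^2/2\}$. Here $\tau_0\in[1/2,2/3]$ is a constant, and $T$ is the precision-weighted mean of the $2^rT_r$ over $r\le r_n$, $r\neq s$. Given $w$, the difference $T-2^sT_s$ is centred normal with variance $1/\tau_0+2\cdot4^s/w$.

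*Step 2: the marked summary.* The posterior of $u$ is normal with precision $\tau=\tau_0+4^{-s}w/2\in[1/2,1]$. Its distance from any normal law of precision $\tau'$ is at least $c\min(|\tau-\tau'|,1)$. This follows by comparing the masses of the interval of one standard deviation about the mean of the narrower law.

In the definition of $\Delta_n'$, the precision $\tau'$ depends only on $\theta$, which is independent of $w$. The error is therefore at least

$$c4^{-s}\inf_{z\in\mathbb R}E|w-z|.\tag{C.1}$$

Put $m=\lfloor\log_2(1/p)\rfloor-2$. Then $c\log(1/p)\le m\le L_s/2$, so the levels $j=k-m+1,\ldots,k$ all occur in $V_s$. Write $\bar V_s=V'+V''$, where $V''$ is the contribution of these levels. The two parts are independent, and $\operatorname{pr}(V'\le2)\ge1/2$.

The expected number of Bernoulli successes at these levels in the whole sample is at most $np2^{m-k}\le1/2$. In particular $\operatorname{pr}(V''=0)\ge1/2$. With $w'=1/(1+V')$, it follows that $E|w-z|\ge E|w'-z|/2$. Hence

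$$3E|w-z|\ge E|w-w'|\ge\tfrac1{24}E\min(V'',1),$$

where we used $w'-w\ge\min(V'',1)/12$ on the event $V'\le2$.

Now consider the disjoint events on which exactly one success occurs at these levels. Since $2^j\le n$,

$$E\min(V'',1)\ge\frac12\sum_{j=k-m+1}^knp2^{-j}\cdot\frac{2^j}n=\frac{pm}2 .$$

Together with (C.1), this proves (3.2).

*Step 3: the unmarked summary.* Put $x=u-2^sT_s$ and $x_0=T-2^sT_s$. The posterior density $q$ of $x$ is proportional to

$$\exp\{-\tau_0(x-x_0)^2/2+\Lambda(x^2)\},\qquad\Lambda(y)=\log E\{w^{1/2}\exp(-4^{-s-1}wy)\}.$$

Since $\operatorname{pr}(\bar V_s\le2)\ge1/2$, the event $|x_0|\le1$ has probability at least $c2^{-s}$. For the same reason, $e^{\Lambda}\ge c$ on $[0,1]$, while $e^\Lambda\le1$ on $[0,\infty)$. On the event $|x_0|\le1$, therefore, $q\le1/c$ everywhere and $q\ge c$ on $[-1,1]$.

Work on this event, and let a normal density be at distance $\delta$ from $q$. We show that

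$$\delta\ge c\inf_{[0,1]}\Lambda''.\tag{C.2}$$

Since $\Lambda''\le1$, we may assume that $\delta$ is below a small absolute constant. The two bounds on $q$ then confine the mean and the log variance of the normal law to a fixed compact set. Both densities are thus bounded below on $[-1,1]$, and their logarithms are within $\delta/c$ in $L^1[-1,1]$.

The difference of the logarithms is $\Lambda(x^2)$ minus a quadratic polynomial. Taking its even part and substituting $y=x^2$ gives numbers $a,b$ with

$$\int_0^1|\Lambda(y)-a-by|\,dy\le\delta/c .$$

Integrate $\Lambda(y)-a-by$ against the second derivative of $y^2(1-y)^2$. Two integrations by parts give (C.2).

Finally, $\Lambda''(y)$ is $16^{-s-1}$ times the variance of $w$ under the law tilted by $w^{1/2}\exp(-4^{-s-1}wy)$. For $y\in[0,1]$, the tilted law has density at least $c$ on the event $\bar V_s\le3$. Hence

$$\inf_{[0,1]}\Lambda''\ge c16^{-s}\inf_zE\{(w-z)^2;\,\bar V_s\le3\}.$$

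The number of successes at level $k$ is zero with probability at least $1/2$, and one with probability at least $p/2$. Independently, the other levels contribute at most $2$ to $\bar V_s$ with probability at least $1/2$. When they do, both outcomes have $\bar V_s\le3$, and the two values of $w$ differ by at least $1/24$. The last infimum is therefore at least $cp$. Multiplying by the probability of $|x_0|\le1$ proves (3.3). ∎

## Appendix D: Proofs of Theorems 3 and 4

*Theorem 3(b) and (c).* Let $L$ be a large integer. Use the marked summary with $p_1=1/L$, $k_1=L$, and $p_s=0$ for $s\ge2$. Then $\eta_1=2^{-L/4}$. By (3.2), $\Delta_n'\ge cL^{-1}\log L$ throughout at least $L/2$ blocks, all of index at most $2L$.

For (b), take $L$ to be the integer part of a sufficiently small constant times $\epsilon^{-1}\log(1/\epsilon)$. For (c), take $L=\lfloor(\log_2N-1)/2\rfloor$, and recall that $\sum_{n\in\mathcal B_k}1/n\ge1/2$.

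*Theorem 3(a).* Use the marked summary, and put $x_s=\tfrac12c_04^{-s}p_s\log(1/p_s)$. For fixed $s$, as $p_s\downarrow0$, the number $x_s$ passes through all small positive values, and $\varphi(x_s)/p_s\to c_04^{-s}/2$. By the hypothesis on $F$, we can choose $p_s\in(0,1/16]$ with $F(x_s)\ge p_s$.

Next choose $k_1,k_2,\ldots$ successively, so that $k_{s+1}>k_s+L_s$ and $C\eta_s\le x_s$ for every $s$. This is possible. The first two terms of $\eta_s$ are small when $k_s$ is large relative to the earlier choices. The third is small when the later $k_r$ are large, because $\operatorname{pr}(V_r\ne0)\le2^{-k_r}$.

By (3.2), for each $s$ we have $\Delta_n'\ge x_s$ throughout at least $L_s/2$ blocks, and different values of $s$ give different blocks. Each $s$ contributes at least $p_sL_s/2\ge1/4$ to the series, which therefore diverges.

*Theorem 4(a) and (b).* Repeat the last argument with the unmarked summary, inequality (3.3), and $x_s=\tfrac12c_032^{-s}p_s$. For (a), the hypothesis on $F$ again allows us to choose $p_s$ with $F(x_s)\ge p_s$. For (b), take $p_s=1/16$, and require in addition that $\epsilon_n\le x_s/s$ for all $n\ge2^{k_s}$.

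*Theorem 4(c).* For $n\in\mathcal B_k$ with $k\ge17$, use the unmarked summary with $p_1=1/16$, $k_1=k-16$, and $p_s=0$ for $s\ge2$. Then (3.3) gives $\Delta_n''\ge c_0/512-C2^{-(k-16)/4}$. ∎
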